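# Iteration Complexity of Policy Iteration for Linear Systems with One State Delay: A Frequency-Domain Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of steps that policy iteration (PI) needs for linear quadratic control of a stabilizable and detectable system with $n$ states and one constant state delay $\tau$. Progress is measured by the excess $H_2$ cost $\Delta$ for disturbances that enter with the input. This gap also bounds the error of the next feedback law at every state. Let $r\le n$ be the joint rank of the delay and input matrices. From any stabilizing memoryless controller, PI reduces $\Delta$ by a factor $\epsilon$ in $O(nr\ln^2(2/\epsilon))$ steps. The constant is absolute, so the bound is independent of the delay, the entries of the system matrices, and the weights. No such bound exists for arbitrary distributed initial controllers. When the initial gap satisfies $\tau\Delta\le\beta$ and $\epsilon\le1/20$, the worst-case count is $\Theta(nr\ln(1/\epsilon)+\sqrt{r\beta})$. For a positive definite state weight and an input matrix of full column rank, the first bound extends to sufficiently accurate estimated gains, with accuracy measured against the initial cost.

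## I. Introduction

The linear quadratic (LQ) controller of a time-delay system is determined by an infinite-dimensional Riccati equation [1], [2]. Cui, Pang and Jiang [3] solve this equation by extending Kleinman's policy iteration (PI) [4], and they give a data-driven implementation. Their theorems say that a prescribed accuracy is reached eventually, but not when. In their experiments, which start from memoryless controllers, eight to ten steps suffice. Since the plant is unknown, a useful guarantee of this behavior should not depend on the plant.

For finite Markov decision processes, Ye [5] bounded the number of PI steps using only the problem size and the discount factor. The LQ estimates that we know of depend on the problem data. Kleinman's iteration has been studied in Hilbert space in [6], [7], and its quadratic convergence is informative only near the solution. Global rates for finite-dimensional systems are given in [8]–[10], and robustness to errors is proved in [11], [12]. The rate in [8], for example, is proportional to the least eigenvalue of a state covariance, and no covariance is bounded below in infinite dimensions.

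A delay creates two obstacles. Firstly, the dimension of a discretized model grows with the delay and with the sampling rate, so bounds in terms of dimension do not survive the limit. Secondly, PI leaves the class of memoryless controllers after one step, and the later closed loops have no evident bound on their complexity.

This paper makes three contributions, stated in terms of the $H_2$ gap $\Delta_i$ at step $i$ and $r=\operatorname{rank}[A_d\ B]$. Firstly, from an admissible memoryless controller, $O(nr\ln^2(2/\epsilon))$ steps reduce the gap by the factor $\epsilon$, uniformly over all delays, plants and weights (Theorem 1). Initial controllers with polynomial kernels are also covered. Secondly, for arbitrary admissible initial controllers with $\tau\Delta_1\le\beta$ and for $\epsilon\le1/20$, the worst-case count has the exact order $nr\ln(1/\epsilon)+\sqrt{r\beta}$ (Theorems 2 and 4). In particular, one delay can force a number of steps quadratic in $n$. Thirdly, if $Q>0$ and $B$ has full column rank, the first bound tolerates weighted gain errors of a size independent of the plant, with accuracy measured against the initial cost (Theorem 3). We leave open whether the square on the logarithm in the first bound is necessary.

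Several ingredients are classical. In the frequency domain, PI is Newton's method for spectral factorization, which is due to Wilson [13]. We use Kalman's return difference identity [14] and a Bode integral. The two integrals that we compare also describe filtering and smoothing errors, and Anderson and Chirarattananon [15] bounded their ratio through the peak signal-to-noise ratio. We also use Nazarov's inequality [16] and the arguments behind the John–Nirenberg and Kolmogorov inequalities [17]. The main new step is Lemma 4. It controls every later iteration by the mean oscillation of one function determined by the initial controller, which overcomes the second obstacle.

Section II states the problem and derives the basic identities. Section III proves the upper bounds, and Section IV treats estimated gains. Section V constructs the worst cases, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $^*$ is the adjoint. Real spaces are complexified when needed. $\mathcal M_2=\mathbb R^n\oplus L_2([-\tau,0],\mathbb R^n)$, and $\mathbb C_+$ is the closed right half-plane. Integrals without limits are over $\mathbb R$, and $\|G\|_2^2=\frac1{2\pi}\int|G(j\omega)|^2d\omega$. We write $y_+=\max(y,0)$ and $\ln_+y=(\ln y)_+$. The letter $C$ denotes positive absolute constants that may change from line to line.

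## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The plant and the performance index are
$$\dot x(t)=Ax(t)+A_dx(t-\tau)+Bu(t),\tag{1}$$
$$\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,dt,\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\tau>0$, $Q\ge0$ and $R>0$. Fix an integer $r\in[1,n]$ with $\operatorname{rank}[A_d\ B]\le r$. The choice $r=n$ is always allowed.

With the state $z(t)=(x(t),x(t+\cdot))\in\mathcal M_2$, system (1) reads $\dot z=\mathbf Az+\mathbf Bu$, and $x^\top Qx=\langle z,\mathbf Qz\rangle$; see [2]. A gain is a bounded operator
$$\mathbf Kz(t)=K_{\rm p}x(t)+\int_{-\tau}^0K_{\rm d}(\theta)x(t+\theta)\,d\theta,\qquad K_{\rm d}\in L_2,\tag{3}$$
applied as $u=-\mathbf Kz$. Its symbol is $\hat K(s)=K_{\rm p}+\int_{-\tau}^0K_{\rm d}(\theta)e^{s\theta}d\theta$. The closed-loop characteristic function is
$$d_{\mathbf K}(s)=\det\big(\Omega(s)+B\hat K(s)\big),\qquad\Omega(s)=sI-A-A_de^{-s\tau}.\tag{4}$$

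**Definition 1.** A gain is *admissible* if $\mathbf A-\mathbf{BK}$ is exponentially stable, or equivalently if $d_{\mathbf K}$ has no zero in $\mathbb C_+$. It has an *$N$-term kernel* if $K_{\rm d}$ is a matrix polynomial of degree less than $N$. The case $N=0$ means $K_{\rm d}=0$, and the gain is then *memoryless*.

**Assumption 1.** System (1) with output $Q^{1/2}x$ is exponentially stabilizable and exponentially detectable.

This assumption holds throughout. For an admissible $\mathbf K$, let $\langle z_0,\mathbf P_{\mathbf K}z_0\rangle$ be the cost (2) from the initial state $z_0$. The model-based PI of [3], in operator form, starts from an admissible $\mathbf K_1$ and sets
$$\mathbf K_{i+1}=\mathbf K_i^+,\qquad\text{where }\mathbf K^+=R^{-1}\mathbf B^*\mathbf P_{\mathbf K}.\tag{5}$$
Let $\mathbf K_\star$ be the optimal gain, and define
$$J(\mathbf K)=\operatorname{tr}(R^{-1}\mathbf B^*\mathbf P_{\mathbf K}\mathbf B),\quad\Delta(\mathbf K)=J(\mathbf K)-J(\mathbf K_\star),\quad\delta(\mathbf K)=J(\mathbf K)-J(\mathbf K^+).\tag{6}$$
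Thus $J$ is the average cost when white noise of covariance $R^{-1}$ is added to the input. We write $\Delta_i=\Delta(\mathbf K_i)$ and $\delta_i=\delta(\mathbf K_i)$.

**Problem 1.** Given $\epsilon\in(0,1)$, find how many steps $k$ guarantee $\Delta_{1+k}\le\epsilon\Delta_1$, using as little information about the plant as possible.

Replacing $B$ by $BR^{-1/2}$ and $\mathbf K$ by $R^{1/2}\mathbf K$, we take $R=I$ from now on, except in the statement of the error condition (24).

### B. Optimality and Return Differences

**Lemma 1** ([2, Section 6.2]). *There is an admissible gain $\mathbf K_\star$ with $\mathbf K_\star^+=\mathbf K_\star$ whose cost operator satisfies $\mathbf P_\star\le\mathbf P_{\mathbf K}$ for every admissible $\mathbf K$.*

Let $\mathbf K$ be admissible, and put $\mathbf D=\mathbf K^+-\mathbf K$ and $\mathbf X=\mathbf P_{\mathbf K}-\mathbf P_\star$. Completing squares in the Lyapunov equation of $\mathbf P_{\mathbf K}$ gives, for $z\in\operatorname{dom}\mathbf A$ and $u\in\mathbb C^m$,
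$$2\operatorname{Re}\langle\mathbf P_{\mathbf K}z,\mathbf Az+\mathbf Bu\rangle+\langle z,\mathbf Qz\rangle+|u|^2=|u+\mathbf K^+z|^2-|\mathbf Dz|^2.\tag{7}$$
Subtracting the same identity for $\mathbf K_\star$ gives
$$2\operatorname{Re}\langle\mathbf Xz,\mathbf Az+\mathbf Bu\rangle=|u+\mathbf K^+z|^2-|u+\mathbf K_\star z|^2-|\mathbf Dz|^2.\tag{8}$$

For $s\in\mathbb C_+$, let $Z(s)=(s-\mathbf A+\mathbf{BK}_\star)^{-1}\mathbf B$. Explicitly, $Z(s)\xi=(x,e^{s\cdot}x)$ with $x=(\Omega+B\hat K_\star)^{-1}B\xi$, so $Z(s)=O(1/|s|)$ on $\mathbb C_+$. For any gain, put $F_{\mathbf K}=I+(\mathbf K-\mathbf K_\star)Z$. With $d_\star=d_{\mathbf K_\star}$, we have
$$\det F_{\mathbf K}=d_{\mathbf K}/d_\star,\qquad(s-\mathbf A+\mathbf{BK})Z=\mathbf BF_{\mathbf K}.\tag{9}$$
Hence $\mathbf K$ is admissible exactly when $F_{\mathbf K}$ is invertible on $\mathbb C_+$.

The pair $z=Z(s)\xi$, $u=\xi-\mathbf K_\star z$ satisfies $\mathbf Az+\mathbf Bu=sz$. For this pair and $s=j\omega$, identity (7) for $\mathbf K_\star$ becomes Kalman's identity
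$$\langle z,\mathbf Qz\rangle+|u|^2=|\xi|^2.\tag{10}$$

We identify functions of $\omega$ with functions on the imaginary axis. For $s=\alpha+j\omega_0$ with $\alpha>0$, define
$$\mathcal E_sv=\frac1\pi\int\frac{\alpha\,v(\omega)\,d\omega}{\alpha^2+(\omega-\omega_0)^2},\qquad\operatorname{osc}(v)=\sup_{\operatorname{Re}s>0}\Big(\mathcal E_s\big[(v-\mathcal E_sv)^2\big]\Big)^{1/2}.$$
The second quantity, defined for real $v$, is the Garsia seminorm of bounded mean oscillation [17]. If $v$ is integrable or nonnegative, then
$$\lim_{\alpha\to\infty}\alpha\,\mathcal E_\alpha v=\frac1\pi\int v\,d\omega.\tag{11}$$
If $h$ is analytic on $\mathbb C_+$ and grows at most logarithmically, Poisson's formula applies to $h$ and $h^2$. Then $\mathcal E_s[(h-h(s))^2]=0$, and so
$$\operatorname{osc}(\operatorname{Re}h)=\operatorname{osc}(\operatorname{Im}h).\tag{12}$$

**Lemma 2.** *Let $\mathbf K$ be admissible. Then $\mathbf K^+$ is admissible and $\mathbf P_{\mathbf K^+}\le\mathbf P_{\mathbf K}$. Define*
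$$\Xi_{\mathbf K}(s)=I+2(\operatorname{Re}s)Z^*\mathbf XZ,\qquad S_{\mathbf K}=I-F_{\mathbf K}F_{\mathbf K^+}^{-1},$$
$$\phi_{\mathbf K}(\omega)=\ln|\det F_{\mathbf K^+}(j\omega)|,\qquad\rho_{\mathbf K}(\omega)=|S_{\mathbf K}(j\omega)|^2.$$
*Then $\|F_{\mathbf K^+}^{-1}\|\le1$ and $\|S_{\mathbf K}\|<1$ on $\mathbb C_+$, and*
$$\Xi_{\mathbf K}=F_{\mathbf K^+}^*F_{\mathbf K^+}-(\mathbf DZ)^*\mathbf DZ=F_{\mathbf K^+}^*(I-S_{\mathbf K}^*S_{\mathbf K})F_{\mathbf K^+},\tag{13}$$
$$\Delta(\mathbf K)=\frac1\pi\int\phi_{\mathbf K}\,d\omega=\|I-F_{\mathbf K}^{-1}\|_2^2,\qquad\delta(\mathbf K)=\frac1{2\pi}\int\rho_{\mathbf K}\,d\omega,\tag{14}$$
$$\Xi_{\mathbf K}(s)=F_{\mathbf K}(s)^*\,\mathcal E_s\big[F_{\mathbf K}^{-*}F_{\mathbf K}^{-1}\big]\,F_{\mathbf K}(s),\qquad\operatorname{Re}s>0.\tag{15}$$

*Proof.* Insert $z=Z(s)\xi$ and $u=\xi-\mathbf K_\star z$ in (8). This gives the first equality in (13). Since $\Xi_{\mathbf K}\ge I$, we get $F_{\mathbf K^+}^*F_{\mathbf K^+}\ge I$, so $\mathbf K^+$ is admissible. The second equality and $\|S_{\mathbf K}\|<1$ follow from $S_{\mathbf K}=\mathbf DZF_{\mathbf K^+}^{-1}$.

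Integrating (7) along the loop $u=-\mathbf K^+z$ gives
$$\langle z_0,(\mathbf P_{\mathbf K}-\mathbf P_{\mathbf K^+})z_0\rangle=\int_0^\infty|\mathbf Dz(t)|^2dt.$$
By density this holds for every $z_0$. By (9), $S_{\mathbf K}=\mathbf D(s-\mathbf A+\mathbf{BK}^+)^{-1}\mathbf B$. Summing over the columns $z_0$ of $\mathbf B$ and applying Plancherel's theorem gives the formula for $\delta$. In the same way, (8) along $u=-\mathbf Kz$ gives
$$\Delta(\mathbf K)=\|(\mathbf K-\mathbf K_\star)ZF_{\mathbf K}^{-1}\|_2^2=\|I-F_{\mathbf K}^{-1}\|_2^2.$$

Let $h=\log\det F_{\mathbf K^+}$, with the branch that vanishes at infinity. It is bounded and analytic, and $\operatorname{Re}h\ge0$. As $\alpha\to\infty$, we have $\alpha Z(\alpha)\to\mathbf B$. Since $\mathbf K^+-\mathbf K_\star=\mathbf B^*\mathbf X$, it follows that $\alpha h(\alpha)\to\Delta(\mathbf K)$. Now (11) completes (14).

Finally, let $Y=(I-S_{\mathbf K})^{-1}=F_{\mathbf K^+}F_{\mathbf K}^{-1}$. Then
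$$Y+Y^*-I=Y^*(I-S_{\mathbf K}^*S_{\mathbf K})Y=F_{\mathbf K}^{-*}\Xi_{\mathbf K}F_{\mathbf K}^{-1}.$$
The left side is bounded and harmonic, and $\Xi_{\mathbf K}=I$ on the axis. Poisson's formula gives (15). ∎

**Remark 1.** The scalar gap controls the policy and the value at every state. Let $\mathbf X_i=\mathbf P_{\mathbf K_i}-\mathbf P_\star$, and let $z_\star(t)$ be the optimal trajectory from $z$. Then
$$|(\mathbf K_{i+1}-\mathbf K_\star)z|^2\le\Delta_i\langle z,\mathbf X_1z\rangle,\qquad\langle z,\mathbf X_{i+1}z\rangle\le\Delta_i\int_0^\infty\langle z_\star,\mathbf X_1z_\star\rangle\,dt.\tag{16}$$
Indeed, $|\mathbf B^*\mathbf Yz|^2\le\operatorname{tr}(\mathbf B^*\mathbf{YB})\langle z,\mathbf Yz\rangle$ for $\mathbf Y\ge0$. Taking $\mathbf Y=\mathbf X_i$ gives the first inequality. For the second, integrate (8) for $\mathbf K_{i+1}$ along $z_\star$ and take $\mathbf Y=\mathbf X_i-\mathbf X_{i+1}$.

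## III. Model-Based Policy Iteration

On the axis, (13) gives $\phi_{\mathbf K}=-\frac12\ln\det(I-S_{\mathbf K}^*S_{\mathbf K})$. By (14), PI is therefore slow only if most of the gap lies at frequencies where $\phi_{\mathbf K}$ is large. We first show that the initial controller limits this effect at all later steps.

### A. A Comparison Principle

**Lemma 3.** *Let $v,w$ be real, continuous and integrable on $\mathbb R$ and vanish at infinity, and let $c>0$. Suppose that $v(\omega)\le0$ whenever $w(\omega)\le c$, and that $\mathcal E_sv\le0$ whenever $\mathcal E_sw=c$. Then $\int v\,d\omega\le0$.*

*Proof.* Both Poisson extensions are continuous on $\mathbb C_+$ and vanish at infinity. The harmonic function $\mathcal E_sv$ is nonpositive on the boundary of the open set $\{\operatorname{Re}s>0:\mathcal E_sw<c\}$. By the maximum principle, it is nonpositive inside. This set contains all large real $s$, so (11) applies. ∎

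Define $\Gamma_{\mathbf K}(s)=\frac12\ln\det\Xi_{\mathbf K}(s)$. This function is monotone in $\mathbf P_{\mathbf K}$. Hence $\Gamma_{\mathbf K^+}\le\Gamma_{\mathbf K}$ everywhere in $\mathbb C_+$.

**Lemma 4.** *Let $\mathbf K_1$ and $\mathbf K$ be admissible. Suppose that $\operatorname{osc}(\phi_{\mathbf K_1})\le M$ and that $\Gamma_{\mathbf K}\le\Gamma_{\mathbf K_1}+\gamma$ on $\mathbb C_+$, where $M>0$ and $\gamma\ge0$. Then, for every integer $l\ge1$,*
$$\Delta(\mathbf K)\le(8lM+4\gamma+2)\,\delta(\mathbf K)+4^{-l}\Delta(\mathbf K_1).\tag{17}$$

*Proof.* Write $\phi_1=\phi_{\mathbf K_1}$ and $T(\lambda)=\frac1\pi\int(\phi_1-\lambda)_+d\omega$ for $\lambda\ge0$. By (14), $T(0)=\Delta(\mathbf K_1)$. Taking determinants in (13) gives
$$\mathcal E_s\phi_{\mathbf K}=\Gamma_{\mathbf K}(s)-\tfrac12\ln\det\big(I-S_{\mathbf K}(s)^*S_{\mathbf K}(s)\big).\tag{18}$$
Applied to $\mathbf K_1$, this shows that $\Gamma_{\mathbf K_1}(s)\le\mathcal E_s\phi_1$. Moreover,
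$$\det\big(I-S_{\mathbf K}(s)^*S_{\mathbf K}(s)\big)\ge1-|S_{\mathbf K}(s)|^2\ge1-\mathcal E_s\rho_{\mathbf K},$$
where the last step is Jensen's inequality. At every point with $\mathcal E_s\rho_{\mathbf K}=1/2$, we conclude that
$$\mathcal E_s\phi_{\mathbf K}\le\mathcal E_s\phi_1+\gamma+\tfrac12\le\mathcal E_s[(\phi_1-\lambda)_+]+\lambda+\gamma+\tfrac12.$$
On the axis, $\rho_{\mathbf K}\le1/2$ implies $\phi_{\mathbf K}\le-\frac12\ln(1-\rho_{\mathbf K})\le\rho_{\mathbf K}$. So Lemma 3 applies with $w=\rho_{\mathbf K}$, $c=1/2$ and
$$v=\phi_{\mathbf K}-(\phi_1-\lambda)_+-(2\lambda+2\gamma+1)\rho_{\mathbf K}.$$
By (14), it yields
$$\Delta(\mathbf K)\le T(\lambda)+(4\lambda+4\gamma+2)\,\delta(\mathbf K).\tag{19}$$

To estimate $T$, put $c=\lambda+M$ and consider a point with $\mathcal E_s\phi_1=c$. Since $(y-M)_+\le y^2/(4M)$ for all real $y$,
$$\mathcal E_s[(\phi_1-\lambda-2M)_+]\le\frac M4\le\frac14\mathcal E_s[(\phi_1-\lambda)_+].$$
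Apply Lemma 3 with $w=\phi_1$ and $v=(\phi_1-\lambda-2M)_+-\frac14(\phi_1-\lambda)_+$. This gives $T(\lambda+2M)\le T(\lambda)/4$, so $T(2lM)\le4^{-l}\Delta(\mathbf K_1)$. Take $\lambda=2lM$ in (19). ∎

### B. Oscillation at the Initial Controller

An *exponential polynomial of order $q$* is a nonzero function $p(\omega)=\sum_kp_k(\omega)e^{j\lambda_k\omega}$, where the $\lambda_k$ are real and the $p_k$ are complex polynomials with $\sum_k(1+\deg p_k)\le q$. Nazarov [16] proved that there is an absolute constant $C_0\ge1$ such that
$$\sup_I|p|\le\Big(C_0\frac{\operatorname{meas}I}{\operatorname{meas}E}\Big)^q\sup_E|p|\tag{20}$$
for every bounded interval $I$ and every $E\subset I$ of positive measure. His statement has constant coefficients $p_k$. The polynomial case follows by replacing $\omega^l$ with $((e^{jt\omega}-1)/(jt))^l$ and letting $t\to0$. The constant does not depend on the $\lambda_k$, and this is what removes the delay from our estimates.

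**Lemma 5.** *Every exponential polynomial $p$ of order $q$ satisfies $\operatorname{osc}(\ln|p|)\le Cq$.*

*Proof.* Fix $s=\alpha+j\omega_0$. For $k\ge0$, let $I_k=[\omega_0-2^k\alpha,\omega_0+2^k\alpha]$ and $M_k=\sup_{I_k}|p|$. By (20), the fraction of $I_k$ on which $\ln(M_k/|p|)\ge qy$ is at most $C_0e^{-y}$. Also by (20), $0\le\ln(M_k/M_0)\le q\ln(2^kC_0)$. Hence the mean of $\ln^2(|p|/M_0)$ over $I_k$ is at most $Cq^2(1+k)^2$.

The Poisson kernel at $s$ is at most $C\sum_k2^{-k}1_{I_k}/\operatorname{meas}I_k$. Therefore $\mathcal E_s[\ln^2(|p|/M_0)]\le Cq^2$, which bounds the variance of $\ln|p|$. ∎

**Lemma 6.** *Let $\mathbf K$ be admissible.*

1. *If $\mathbf K$ has an $N$-term kernel, then $\operatorname{osc}(\phi_{\mathbf K})\le Cr(n+rN)$.*
2. *In all cases, $\operatorname{osc}(\phi_{\mathbf K})\le C\big(nr+\sqrt{r\tau\Delta(\mathbf K)}\big)$.*

*Proof.* Both parts use two determinant formulas. Let $G=\Omega^{-1}B$. In (10) we have $u=F_{\mathbf 0}\xi$ and, away from the zeros of $\det\Omega$, $x=Gu$. Thus $F_{\mathbf 0}^*(I+G^*QG)F_{\mathbf 0}=I$. By (9), a Schur complement and continuity,
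$$|d_\star(j\omega)|^2=\det\begin{bmatrix}\Omega(j\omega)&BB^\top\\-Q&\Omega(j\omega)^*\end{bmatrix}.\tag{21}$$
The right side has degree at most $2n$ in $\omega$ and involves $e^{jk\tau\omega}$ only for $|k|\le r$. Lemma 5 gives $\operatorname{osc}(\ln|d_\star|)\le Cnr$.

Next, factor $[A_d\ B]=U[V_1\ V_2]$ with $U\in\mathbb R^{n\times r}$. Then
$$d_{\mathbf K}(s)=\det\begin{bmatrix}sI-A&-U\\V_2\hat K(s)-V_1e^{-s\tau}&I_r\end{bmatrix}.\tag{22}$$

*Part 1.* Multiply the last $r$ rows in (22) by $s^N$. Integration by parts in $\hat K$ shows that $s^{rN}d_{\mathbf K}(s)$ is a polynomial of degree at most $n+rN$ in $s$ and at most $r$ in $e^{-s\tau}$. Lemma 5, applied to this function and to $s^{rN}$ on the axis, gives $\operatorname{osc}(\ln|d_{\mathbf K}|)\le Cr(n+rN)$.

The matrix $S_{\mathbf K}$ has rank at most $\operatorname{rank}B\le r$, and its eigenvalues lie in the open unit disc. Hence $|\operatorname{Im}\operatorname{tr}\log(I-S_{\mathbf K})|\le r\pi/2$. By (12), $\operatorname{osc}(\ln|\det(I-S_{\mathbf K})|)\le r\pi/2$. The claim now follows from
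$$\phi_{\mathbf K}=\ln|d_{\mathbf K}|-\ln|d_\star|-\ln|\det(I-S_{\mathbf K})|.$$

*Part 2.* Let $d$ be the characteristic function of any admissible gain. On $\mathbb C_+$, (22) gives $d(-s)=O((1+|s|)^ne^{r\tau\operatorname{Re}s})$, while $|d(s)|/(1+|s|)^n$ is bounded away from zero. So $e^{-r\tau s}d(-s)/d(s)$ is bounded and analytic, with modulus one on the axis. Its modulus is therefore at most one in $\mathbb C_+$. Taking the normal derivative of its log-modulus on the axis gives $r\tau+2\operatorname{Re}(d'/d)(j\omega)\ge0$. Equivalently,
$$\vartheta_d(\omega)=\arg d(j\omega)+r\tau\omega/2$$
is nondecreasing, where $\arg$ is a continuous branch.

By (12), $\operatorname{osc}(\arg d_\star)\le Cnr$. Given $a<b$, take $s=(b-a)+j(a+b)/2$. The intervals $[2a-b,a]$ and $[b,2b-a]$ each have Poisson measure greater than $1/7$ at $s$. By Chebyshev's inequality, each contains a point where $|\arg d_\star-\mathcal E_s\arg d_\star|\le Cnr$. Monotonicity between these two points gives
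$$\vartheta_{d_\star}(b)-\vartheta_{d_\star}(a)\le C_1nr+\tfrac32r\tau(b-a),$$
with $C_1$ absolute.

Let $h=\log(d_{\mathbf K^+}/d_\star)$ as in Lemma 2, and let $\psi(\omega)=\operatorname{Im}h(j\omega)$. Since $\vartheta_d$ is also nondecreasing for $d=d_{\mathbf K^+}$,
$$\psi(b)-\psi(a)\ge-C_1nr-\tfrac32r\tau(b-a).$$
For $\lambda>0$, the bounded analytic function $h/(h+\lambda)$ has nonnegative real part, and this real part is at least $1/2$ where $|h|\ge\lambda$. Since $\alpha h(\alpha)\to\Delta(\mathbf K)$, (11) gives
$$\operatorname{meas}\{\psi\ge\lambda\}\le2\pi\Delta(\mathbf K)/\lambda.$$
If $\psi(a)=C_1nr+2\lambda$, then $\psi\ge\lambda$ on an interval of length $2\lambda/(3r\tau)$. This forces $\lambda^2\le3\pi r\tau\Delta(\mathbf K)$. As $\psi$ is odd, we obtain
$$\sup|\psi|\le C_1nr+2\sqrt{3\pi r\tau\Delta(\mathbf K)}.$$
Finally, $\operatorname{osc}(\phi_{\mathbf K})=\operatorname{osc}(\psi)\le\sup|\psi|$ by (12). ∎

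### C. Iteration Bounds

**Theorem 1.** *Under Assumption 1, let $\mathbf K_1$ be admissible with an $N$-term kernel, and put $\nu=r(n+rN)$. For every $\epsilon\in(0,1)$, the iterates (5) satisfy $\Delta_{1+k}\le\epsilon\Delta_1$ whenever*
$$k\ge C\nu\ln^2(2/\epsilon).$$
*The constant $C$ is absolute. For a memoryless initial gain, $\nu=nr$.*

*Proof.* By Lemma 6, $\operatorname{osc}(\phi_{\mathbf K_1})\le M$ with $M=C\nu$. Since $\Gamma_{\mathbf K_i}\le\Gamma_{\mathbf K_1}$, Lemma 4 applies to every $\mathbf K_i$ with $\gamma=0$. Put $l=\lceil\log_4(2/\epsilon)\rceil$ and $\Lambda=8lM+2$. As $\delta_i=\Delta_i-\Delta_{i+1}$, inequality (17) reads
$$\Delta_{i+1}-4^{-l}\Delta_1\le(1-1/\Lambda)\big(\Delta_i-4^{-l}\Delta_1\big).$$
Hence $\Delta_{1+k}\le(4^{-l}+e^{-k/\Lambda})\Delta_1$. This is at most $\epsilon\Delta_1$ once $k\ge\Lambda\ln(2/\epsilon)$. ∎

**Theorem 2.** *Under Assumption 1, every admissible gain satisfies*
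$$\Delta(\mathbf K)\le C\Big(nr+\sqrt{r\tau\Delta(\mathbf K)}\Big)\delta(\mathbf K).\tag{23}$$
*For every admissible $\mathbf K_1$ and $\epsilon\in(0,1)$, the iterates (5) satisfy $\Delta_{1+k}\le\epsilon\Delta_1$ whenever*
$$k\ge C\Big(nr\ln(1/\epsilon)+\sqrt{r\tau\Delta_1}\Big).$$

*Proof.* Apply Lemma 4 with both gains equal to $\mathbf K$, with $\gamma=0$ and $l=1$, and with $M$ from part 2 of Lemma 6. Moving $\Delta(\mathbf K)/4$ to the left gives (23).

The function $\Phi(y)=nr\ln y+2\sqrt{r\tau y}$ is concave, and $\Phi'(y)=(nr+\sqrt{r\tau y})/y$. While the gaps are positive, (23) gives
$$\Phi(\Delta_i)-\Phi(\Delta_{i+1})\ge\Phi'(\Delta_i)\delta_i\ge1/C.$$
Since $\Phi(\Delta_1)-\Phi(\epsilon\Delta_1)\le nr\ln(1/\epsilon)+2\sqrt{r\tau\Delta_1}$, the claim follows. ∎

**Remark 2.** Under the hypotheses of Theorem 1, one can use that theorem until $\tau\Delta_i\le1$ and Theorem 2 afterwards. Therefore $C\nu\big(\ln(2/\epsilon)+\ln^2(2+\tau\Delta_1)\big)$ steps also suffice.

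**Remark 3.** Both applications in [3] start from memoryless gains. The metal-cutting model has $n=2$ and $r=1$, and the vehicle model has $n=4$ and $r=2$. One iteration budget thus serves all delays and physical parameters in these models, provided that the initial gain is admissible. The absolute constants have not been optimized, so the theorem does not predict the observed counts numerically.

## IV. Data-Driven Policy Iteration

A data-driven method returns only an estimate of the improved gain. We model it by $\mathbf K_{i+1}=\mathbf K_i^++\mathbf E_i$, where $\mathbf E_i$ has the form (3) and
$$\sup_\omega\big\|R^{1/2}\hat E_i(j\omega)Q^{-1/2}\big\|\le\eta.\tag{24}$$
The errors may come from noise or from truncation to a finite basis. They are otherwise arbitrary.

**Theorem 3.** *Under Assumption 1, let $Q>0$ and let $B$ have full column rank. Let $\mathbf K_1$ be admissible with an $N$-term kernel, let $\nu=r(n+rN)$, and let $\epsilon\in(0,1)$. Suppose that (24) holds at every step with*
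$$\eta\le\frac{\sqrt\epsilon}{C\nu\ln(2/\epsilon)}.$$
*Then all gains are admissible. Moreover, $\Delta_{1+k}\le\epsilon J(\mathbf K_1)$ for an integer $k\le C\nu\ln^2(2/\epsilon)$ that depends only on $\nu$ and $\epsilon$.*

*Proof.* Consider one step $\mathbf K'=\mathbf K^++\mathbf E$ with $\eta\le1/2$, and put $L=\mathbf EZ$. By (24), $|L(j\omega)\xi|^2\le\eta^2\langle Z\xi,\mathbf QZ\xi\rangle$. Identity (10) and the maximum principle give $\|L(s)\|\le\eta$ on $\mathbb C_+$. Plancherel's theorem gives $\|L\|_2^2\le\eta^2J(\mathbf K_\star)$.

We have $F_{\mathbf K'}=F_{\mathbf K^+}(I+Y)$, where $Y=F_{\mathbf K^+}^{-1}L$ satisfies $\|Y\|\le\eta$. So $\mathbf K'$ is admissible. Also,
$$F_{\mathbf K'}^{-1}=(I+Y)^{-1}F_{\mathbf K^+}^{-1},\qquad\|F_{\mathbf K'}^{-1}-F_{\mathbf K^+}^{-1}\|_2\le2\|L\|_2.$$
Taking determinants in (15) gives $\det\Xi_{\mathbf K'}\le\big(\frac{1+\eta}{1-\eta}\big)^{2m}\det\Xi_{\mathbf K^+}$. Together with (14), this yields
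$$\Gamma_{\mathbf K'}\le\Gamma_{\mathbf K}+3m\eta,\qquad\sqrt{\Delta(\mathbf K')}\le\sqrt{\Delta(\mathbf K^+)}+2\eta\sqrt{J(\mathbf K_\star)}.\tag{25}$$

Since $m\le r$, we can choose $M=C\nu$ with $M\ge\max(m,\operatorname{osc}(\phi_{\mathbf K_1}))$. Put
$$l=\lceil\log_4(16/\epsilon)\rceil,\qquad\Lambda=8lM+4M+2,\qquad k=\lceil2\Lambda\ln(9/\epsilon)\rceil.$$
For a suitable constant in the statement, $\eta\le\sqrt\epsilon/(32\Lambda)$. Then $3m\eta k\le\frac9{32}m\sqrt\epsilon\ln(9/\epsilon)\le M$. By (25), Lemma 4 applies with $\gamma=M$ to $\mathbf K_1,\dots,\mathbf K_k$.

Let $y_i=\sqrt{\Delta_i/J(\mathbf K_1)}$, so that $y_1\le1$. If $y_i^2\ge\epsilon/8$, then (17) gives $\Delta(\mathbf K_i^+)\le(1-\frac1{2\Lambda})\Delta_i$. Otherwise we use $\Delta(\mathbf K_i^+)\le\Delta_i$. In both cases, (25) gives
$$y_{i+1}\le\Big(1-\frac1{4\Lambda}\Big)y_i+\frac{\sqrt{\epsilon/8}}{4\Lambda}+2\eta.$$
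Therefore
$$y_{1+k}\le e^{-k/(4\Lambda)}+\sqrt{\epsilon/8}+8\Lambda\eta\le\Big(\frac13+\frac1{\sqrt8}+\frac14\Big)\sqrt\epsilon<\sqrt\epsilon.\qquad∎$$

**Remark 4.** The error margins in [11], [12] depend on the plant. In Theorem 3, the choice $r=n$ fixes both the tolerance and the number of steps from $n$, $N$ and $\epsilon$ alone. The amount of data needed to achieve (24) depends on the estimator and the plant, and is not bounded here.

**Remark 5.** The algorithm in [3] stops when two successive iterates are close. For exact iterates, (23) implies $\Delta_i\le C(nr\,\delta_i+r\tau\,\delta_i^2)$. A small decrease of the cost therefore certifies a small gap, without any condition number.

## V. Worst-Case Examples

Let $\mathcal N(n,r,\beta,\epsilon)$ be the least $k\ge0$ such that (5) gives $\Delta_{1+k}\le\epsilon\Delta_1$ for every problem with $n$ states that satisfies Assumption 1 and $\operatorname{rank}[A_d\ B]\le r$, and for every admissible initial gain with $\tau\Delta_1\le\beta$.

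All examples below have $m=1$, $R=1$ and $Q=qI$ with $q>0$, so detectability is automatic. For a single input, $F_{\mathbf K}=(1-S_{\mathbf K})F_{\mathbf K^+}$ gives $|F_{\mathbf K^+}|\ge\max(1,|F_{\mathbf K}|/2)$. By (14),
$$\Delta_{1+k}\ge\frac1\pi\int\ln_+\big(2^{-k}|F_{\mathbf K_2}|\big)d\omega\ge\frac1\pi\int\ln_+\big(2^{-k-1}|F_{\mathbf K_1}|\big)d\omega.\tag{26}$$
We also use, for integers $p\ge1$,
$$\frac1{2\pi}\int\ln(1+t^{-2p})\,dt=\frac1{\sin(\pi/(2p))}\le p,\qquad\frac1\pi\int\ln_+\big(|t|^{-p}\big)\,dt=\frac{2p}\pi.\tag{27}$$

**Lemma 7.** *Let (1) be exponentially stabilizable with $m=1$. Let $\mathbf D$ be any operator of the form (3), and put $W(\omega)=|\hat D(j\omega)\Omega(j\omega)^{-1}B|$. For each $q>0$ there is an admissible $\mathbf K_1$ such that, for every $k\ge0$,*
$$\Delta_1\le\frac1{2\pi}\int\ln(1+W^2)\,d\omega,\qquad\liminf_{q\downarrow0}\Delta_{1+k}\ge\frac1\pi\int\ln_+(2^{-k}W)\,d\omega.\tag{28}$$

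*Proof.* Let $\tilde{\mathbf K}$ and $\tilde{\mathbf P}\ge\mathbf P_\star$ be the optimal gain and cost operator for the state weight $\mathbf Q+\mathbf D^*\mathbf D$. Put $\mathbf K_1=\tilde{\mathbf K}-\mathbf D$. The Riccati equation of $\tilde{\mathbf P}$ is (7) with $\tilde{\mathbf P},\tilde{\mathbf K}$ in place of $\mathbf P_{\mathbf K},\mathbf K^+$.

As in (13), it follows that $|F_{\tilde{\mathbf K}}|^2\ge1+|\mathbf DZ|^2$ on $\mathbb C_+$, with equality on the axis. So $F_{\mathbf K_1}=F_{\tilde{\mathbf K}}-\mathbf DZ$ has no zero in $\mathbb C_+$, and $\mathbf K_1$ is admissible. Setting $u=-\mathbf K_1z$ in the Riccati identity gives the Lyapunov equation of $\mathbf K_1$. Hence $\mathbf P_{\mathbf K_1}=\tilde{\mathbf P}$ and $\mathbf K_2=\tilde{\mathbf K}$.

By (10), $|\mathbf DZ|^2=W^2/(1+q|\Omega^{-1}B|^2)$ almost everywhere on the axis. This increases to $W^2$ as $q\downarrow0$. Now use (14), (26) and monotone convergence. ∎

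**Theorem 4.** *For $1\le r\le n$, $\beta>0$ and $0<\epsilon\le1/20$,*
$$\frac1C\Big(nr\ln\frac1\epsilon+\sqrt{r\beta}\Big)\le\mathcal N(n,r,\beta,\epsilon)\le C\Big(nr\ln\frac1\epsilon+\sqrt{r\beta}\Big).$$
*Over all problems with given $n$ and $r$ and with memoryless admissible initial gains, the worst-case count is at least $\frac{nr}6\log_2(1/\epsilon)-c_{n,r}$, where $c_{n,r}$ does not depend on $\epsilon$.*

*Proof.* The upper bound is Theorem 2. The lower bounds come from two plants.

*A plant with a root of high multiplicity.* Characteristic roots of delay systems can have multiplicity greater than $n$; see [18]. We construct a root of multiplicity at least $nr/6$ in a stabilizable plant.

For $n\ge2$, let $p_1=\min(r,\lfloor n/2\rfloor)$ and $p_2=n-p_1$. Then $p=p_1p_2\ge nr/6$. With $v_{p_2+1}=0$, consider
$$\begin{aligned}\dot w_0&=-aw_0+v_1+u,\\\dot w_i&=-aw_i+w_{i-1}(t-\tau),&&1\le i<p_1,\\\dot v_l&=-av_l+v_{l+1}+\textstyle\sum_{i=0}^{p_1-1}c_{li}w_i,&&1\le l\le p_2.\end{aligned}$$
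Here $\operatorname{rank}[A_d\ B]=p_1\le r$. The transfer function from $u$ to $w_0$ is $1/\Pi(s)$, where
$$\Pi(s)=s+a-\sum_{l,i}c_{li}(s+a)^{-l-i}e^{-i\tau s}.$$
The $p$ real analytic functions $\zeta^{-l-i}e^{-i\tau\zeta}$ are linearly independent on $\zeta>0$. So their Wronskian is nonzero at some $\zeta=a>0$. For this $a$, real coefficients $c_{li}$ can be chosen so that $\Pi$ vanishes to order at least $p$ at $s=0$. For $n=1$, take instead $\dot w_0=u$, so that $\Pi(s)=s$ and $p=1$. In both cases the memoryless law $u=-\kappa w_0$ is admissible for large $\kappa$, because then $\operatorname{Re}(\Pi+\kappa)>0$ on $\mathbb C_+$.

Apply Lemma 7 with $\mathbf Dz=cw_0(t)$ and $c>0$, so that $W=c/|\Pi|$. The function $\Pi$ has finitely many zeros on the axis. Let $p'\ge p$ be their largest order. Near a zero $j\omega_0$ of order $p_0$, substitute $\omega=\omega_0+c^{1/p_0}t$ and use dominated convergence. The rest of the axis contributes $O(c^2)$. By (27), as $c\downarrow0$ the two right-hand sides in (28) are asymptotic to
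$$\frac{a_0c^{1/p'}}{\sin(\pi/(2p'))}\qquad\text{and}\qquad a_0c^{1/p'}\,\frac{2p'}\pi\,2^{-k/p'},$$
with the same $a_0>0$. The ratio of the second to the first is at least $\frac2\pi2^{-k/p}$.

For each $k$, we can therefore choose $c$ and then $q$ so small that $\tau\Delta_1\le\beta$ and $\Delta_{1+k}>\frac122^{-k/p}\Delta_1$. This proves
$$\mathcal N\ge\frac{nr}6\log_2\frac1{2\epsilon}.\tag{29}$$

For the memoryless statement, fix $\tau=1$ and start the same plant from $u=-\kappa w_0$. As $q\downarrow0$, the gap $\Delta_1\le J(\mathbf K_1)$ stays bounded. By (10), $|F_{\mathbf K_1}|$ increases to $|1+\kappa/\Pi|$, and $1+\kappa/\Pi$ has a pole of order at least $p$ at zero. By (26), $\liminf_{q\downarrow0}\Delta_{1+k}\ge c'2^{-k/p}$ with $c'>0$ independent of $k$. The statement follows.

*A plant with a long memory.* Let $L=\lfloor\sqrt{r\beta/8}\rfloor$. If $L=0$, then (29) already gives the lower bound. Otherwise put $\mu=2L/(r\tau)$ and consider the stable plant
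$$\dot w_0=-\mu w_0+u,\qquad\dot w_i=a\big(w_{i-1}(t-\tau)-w_i\big),\quad1\le i<r,$$
with $a>0$, completed by $n-r$ decoupled stable states. Here $\operatorname{rank}[A_d\ B]=r$.

Let $g$ be the density of a sum of $L$ independent uniform variables on $[0,r\tau/L]$. It is bounded and supported on $[0,r\tau]$. Apply Lemma 7 with
$$\mathbf Dz=4^L\mu\sum_{i=0}^{r-1}\int_{-\tau}^0g(i\tau-\theta)\,w_i(t+\theta)\,d\theta.$$
For every $a$ we have $W(\mu t)\le4^L/\sqrt{1+t^2}$, and
$$\lim_{a\to\infty}W(\mu t)=\frac{4^L}{\sqrt{1+t^2}}\Big|\frac{\sin t}t\Big|^L.$$
The limit is less than $(4/|t|)^L$ everywhere, and it is at least $2^L$ for $|t|\le1$.

By dominated convergence and (27), the first right-hand side in (28) tends to a number less than $4\mu L$. For $k=\lfloor L/2\rfloor$, the second tends to a number at least $\mu L(\ln2)/\pi>\mu L/5$. Choosing $a$ large and then $q$ small gives
$$\tau\Delta_1\le8L^2/r\le\beta,\qquad\Delta_{1+k}>\Delta_1/20.$$
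Hence $\mathcal N\ge\lfloor L/2\rfloor+1\ge\sqrt{r\beta/32}$. Together with (29), this completes the proof. ∎

## VI. Conclusions

For stabilizable and detectable linear systems with one state delay, PI from an admissible memoryless controller reduces the $H_2$ gap by a prescribed factor in a number of steps bounded by the dimension and the accuracy alone. When $Q>0$ and $B$ has full column rank, a corresponding bound holds for estimated gains. For arbitrary distributed initial controllers, the worst-case count has been determined up to an absolute constant, and it grows like the square root of the delay times the initial gap.

For memoryless initial controllers, the upper and lower bounds as $\epsilon\to0$ differ by a factor of order $\ln(1/\epsilon)$. Closing this gap, and bounding the data needed at each step, remain open.
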